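# How many attributes should a slider move? Optimal rates for metric learning from sparse perceptual adjustment queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptual adjustment query (PAQ) asks a person to move a slider until an item stops resembling a reference. Xu et al. learn a rank-$r$ metric on $d$ attributes from $N$ such queries with squared error of order $(d/N)^{2/3}$, using sliders that move every attribute. We determine how far this can be improved by adaptively chosen sliders that move at most $k$ attributes. For fixed $2\le k\le r$ and a metric with Gaussian factors, the optimal squared error after a near-linear number of queries is of order
$$\frac1N\max\Big\{1,\ d^{\,1-\frac{2(k-1)}{r-k+1}}\Big\}.$$
Thus the dimension disappears once $k>r/3+1$. Our upper and lower bounds match up to constants, except for a polylogarithmic factor at $k=r/3+1$. The upper bound needs only a constant fraction of the attributes to be random. We also construct well-conditioned metrics on which two-attribute sliders cannot beat $d/N$.

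## 1 Introduction

How many attributes should a slider move? Xu, McRae, Wang, Davenport and Pananjady [1] introduced the PAQ as an informative and undemanding way to collect human feedback. Their examples include sliders that change a taxi fare or a few features of a house. Their theory, however, uses Gaussian query directions, which change all $d$ attributes at once. At a fixed noise level, for a well-conditioned metric of fixed rank $r>8$, it gives squared relative error $O((d/N)^{2/3})$. They leave open both the optimal rate and the benefit of choosing the directions.

We study these two questions together, while limiting the complexity of each slider:

> *How accurately can a low-rank metric be learned if the sliders are chosen adaptively, but each moves at most $k$ attributes?*

With $k=1$, only the diagonal of the metric is visible. With $k>r$, a slider can be aimed at the kernel of the metric. In between, a generic metric has no $k$-sparse null direction, and the answer depends on how close to null a sparse direction can be.

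### 1.1 Do more attributes help? A worked example

Take rank $10$ and Gaussian factors, as in the opening simulation of [1], and let $d$ grow. Our results give the following optimal orders.

| Attributes per slider | $2$ | $3$ | $4$ | $5$ or more |
|---|---|---|---|---|
| Squared relative error | $d^{7/9}/N$ | $d^{1/2}/N$ | $d^{1/7}/N$ | $1/N$ |

Here is the heuristic behind the exponents. Each attribute corresponds to a vector in $\mathbb R^r$. The other vectors span about $d^{k-1}$ subspaces of dimension $k-1$, and the nearest lies at distance $\delta\approx d^{-(k-1)/(r-k+1)}$. A PAQ has *relative* noise, so $N/d$ queries measure this small distance with squared error $\delta^2d/N$. The difficulty is that the vectors spanning the subspace are also unknown.

### 1.2 Our contributions and organization

Section 2 gives the model and Section 3 the algorithm. Section 4 states three results:

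- a lower bound for all adaptive learners, explicit in $d$, $r$, $k$ and the noise level (Theorem 1);
- a matching upper bound at fixed rank, for noise of finite variance (Theorem 2);
- an example showing that the upper bound cannot hold for every metric (Theorem 3).

Section 5 discusses limitations, and Sections 6–8 contain the proofs.

### 1.3 Related work

**Metric learning.** The closest work is [1]. Guarantees for ordinal queries appear in [2, 3]. For low-rank recovery from random quadratic measurements, see [4, 5]; the optimal squared error under additive noise grows linearly with $d$. The adaptive Nyström method of [6] queries individual entries, at a cost that also contains a term $d/\varepsilon^2$. We use the same landmark idea for initialization. We know of no earlier rates for sparse PAQs.

**Localization.** It is familiar from sensor networks that short distances are the most informative under multiplicative noise [7]. Our algorithm is a form of sequential lateration. The stability bound for that method in [8] deteriorates geometrically with the number of steps, which would destroy our rates. We avoid this loss by using nearly convex combinations of anchors placed along fixed axes. Convex weights were used for localization in [9], and shrinking a confidence region in stages appears in [10].

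**Statistical techniques.** The lower bounds use Assouad's method for adaptive measurements, as in [11], and a variant of the subadditivity of Hellinger distance [12].

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_j$ for the $j$th largest singular value. The standard bases of $\mathbb R^d$ and $\mathbb R^r$ are $(e_i)$ and $(f_j)$. A matrix $V$ has rows $v_i$, and $V_{-i}$ omits row $i$. Total variation distance is $\mathrm{TV}$, and $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$. For $2\le k\le r$, put
$$s=k-1,\qquad p=r-s,\qquad \alpha=1-2s/p .$$
Note that $\alpha<0$ exactly when $k>r/3+1$. Positive constants $c,C$ may change between occurrences. They are universal in Theorem 1 and its proof. Elsewhere they may depend on $r$ and on the parameter $\kappa$ below.

## 2 Formal model

### 2.1 Sparse perceptual adjustment queries

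The unknown metric is $\Sigma=VV^\top$, where $V\in\mathbb R^{d\times r}$. Let $q_V(a)=\|V^\top a\|^2$. In the model of [1], the query $a$ returns $\gamma^2=(y+\eta)/q_V(a)$, where $y>0$ is known and $\eta$ is noise. After division by $y$, the response is
$$\xi/q_V(a),\qquad \xi=1+\eta/y .$$
Each query uses an independent copy of $\xi$. The response is $\infty$ if $q_V(a)=0$.

A *$k$-sparse learner* makes at most $N$ queries, each with at most $k$ nonzero entries. It may use earlier responses and private randomness. It outputs $\widehat\Sigma$ and incurs
$$\mathrm{err}=\|\widehat\Sigma-\Sigma\|_F^2\,/\,\|\Sigma\|_F^2 .$$

In the *Gaussian ensemble*, $V$ has independent standard normal entries. Our upper bound needs less.

**Assumption 1 (Spread attributes).** The rows $v_i$ are independent and nonzero. For some $\kappa>0$, the law of each direction $u_i=v_i/\|v_i\|$ is at least $\kappa$ times the uniform law on $S^{r-1}$.

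For example, start with any factor with nonzero rows and, independently with probability $\kappa$, replace each direction by a uniform one. The row lengths are unrestricted.

### 2.2 Noise model

The upper bound uses the first of the following assumptions, and the lower bounds use the second.

**Assumption 2 (Finite variance).** We have $\xi\ge0$, $\mathbb E\xi=1$ and $\operatorname{var}\xi\le\nu^2$, where $0<\nu\le1$.

**Assumption 3 (Regularity).** We have $\xi>0$, and the laws of $\xi$ and $e^t\xi$ have affinity at least $1-Jt^2$ for all real $t$.

Both hold, with $J=14/\nu^2$, for
$$\xi=1+\nu W/2,\qquad W\text{ with density }\cos^2(\pi w/2)\text{ on }[-1,1].\tag{1}$$
Indeed, the square root $g$ of the density of $\log\xi$ is absolutely continuous with $\|g'\|_{L^2}\le \frac12+\frac{3\pi}{2\nu}$. One minus the affinity equals $\frac12\|g-g(\cdot-t)\|_{L^2}^2\le\frac12t^2\|g'\|_{L^2}^2$. The noise (1) is bounded, so it also satisfies the assumptions of [1].

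## 3 Methodology

### 3.1 Statistical estimation

Repeating a query $a$ estimates the length $R=\|V^\top a\|>0$. A *measurement with precision $\zeta$* returns $(1+\chi)/R^2$ in one of two modes. Let $L=\lfloor\log_2d\rfloor+1$.

- **Mean mode.** Average $\lceil\nu^2/\zeta^2\rceil$ responses. Then $\mathbb E\chi^2\le\zeta^2$.
- **Median mode.** Take the median of $CL$ averages, each of $\lceil4\nu^2/\zeta^2\rceil$ responses. By Chebyshev's and Hoeffding's inequalities, $|\chi|\le\zeta$ with probability at least $1-d^{-3}$. We then say that the measurement *succeeds*.

When $R$ is known to lie in $[h/2,4h]$, let $\widehat R$ be the inverse square root of the result, clipped to that interval. Considering $|\chi|\le1/2$ and $|\chi|>1/2$ separately gives
$$|\widehat R-R|\le7h|\chi|.\tag{2}$$

### 3.2 Algorithm

Row $i$ has *level* $\ell$ if $2^{\ell-1}\le i<2^\ell$. We locate each row from rows of lower levels, with a tolerance
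$$\theta_\ell=\frac1{20r}\times\begin{cases}(L+1-\ell)^{-2},&\alpha>0,\\ L^{-1},&\alpha=0,\\ \ell^{-2},&\alpha<0.\end{cases}$$
In every case $\sum_\ell\theta_\ell\le1/(10r)$ and $\theta_\ell\ge\theta_*:=1/(20rL^2)$. When a row is fixed, $\theta$ denotes the tolerance of its level. Put $\varepsilon_0=\theta_*^2/(3\sqrt r)$.

**Step 1: Normalization.** Measure each $e_i$ in median mode with precision $\theta_*$, and let $n_i$ be the inverse square root of the result. Put $x_i=v_i/n_i$. On success, $|\|x_i\|-1|\le\theta_*$. We can now measure $\|X^\top a\|$ through the query $(a_i/n_i)_i$, which has the same support as $a$.

**Step 2: Direct estimation from a base.** Inner products are estimated from
$$8\langle x_i,x_{i'}\rangle=\|2x_i+x_{i'}\|^2-\|2x_i-x_{i'}\|^2 .$$
Both lengths lie in $[1/2,4]$, so (2) applies with $h=1$.

Split the first $i_0$ rows into blocks of size $r$, where $i_0$ is a large constant multiple of $r$. Estimate each block's Gram matrix in median mode, to operator-norm accuracy $0.05$. Choose the block $B$ with the largest estimated least eigenvalue, and let $G$ be its true Gram matrix. For the analysis, rotate all rows so that $X_B=G^{1/2}$. This changes neither $\Sigma$ nor any response.

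When $G$ is invertible, $x_i=G^{-1/2}g_i$ with $g_i=(\langle x_{i'},x_i\rangle)_{i'\in B}$. The *direct estimate* of $x_i$ is $\widehat G^{-1/2}\widehat g_i$. It uses fresh measurements, with $\widehat G$ projected in Frobenius norm onto $\{G'\succeq I/2\}$.

**Step 3: Refinement through short distances.** A round receives $\widetilde X$ with $\|\widetilde X-X\|_{\max}\le\varepsilon\le\varepsilon_0$, a target accuracy $\varepsilon'$, and a mode. Let $\mathcal C_i=\widetilde x_i+[-\varepsilon,\varepsilon]^r$.

The *scales* of row $i$ are $\theta,\theta/2,\theta/4,\dots$. A scale $h$ is *permitted* if $h\ge3\sqrt r\,\varepsilon/\theta$. In particular, $\theta$ is permitted. A *probe* for row $i$ and axis $j$ at scale $h$ is a vector $a$, supported on at most $s$ rows of lower levels, such that
$$\|a\|_1\le1+6\theta,\qquad\|\widetilde x_i-\widetilde X^\top a-hf_j\|\le4\theta h.\tag{3}$$
Let $h_i$ be the smallest permitted scale at which there are probes $a^1,\dots,a^r$ for all $r$ axes. If there is none, set $h_i=1$. Process the rows in order, measuring with precision $\zeta_i=c_1\theta\varepsilon'/h_i$ for a small constant $c_1$.

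- If $h_i=1$, let $\widehat x_i$ be the direct estimate, clipped coordinatewise to $\mathcal C_i$.
- Otherwise, measure $R_j=\|x_i-X^\top a^j\|$ for each $j$, forming $\widehat R_j$ with $h=h_i$. These queries are $k$-sparse. Let $\widehat x_i$ be the fixed point in $\mathcal C_i$ of
$$x\longmapsto\operatorname{clip}_{\mathcal C_i}\Big(\big(x_j-\|x-\widehat X^\top a^j\|+\widehat R_j\big)_{j\le r}\Big).\tag{4}$$

**Final algorithm.** The input is a target accuracy $\varepsilon_\star$.

1. Normalize and choose the base.
2. Estimate every row directly, in median mode, to accuracy $\varepsilon=\varepsilon_0$.
3. While $\varepsilon>\max\{\sqrt L\,\varepsilon_\star,1/d\}$, run a round in median mode with $\varepsilon'=\varepsilon/2$, and halve $\varepsilon$.
4. Run one round in mean mode with $\varepsilon'=\varepsilon_\star$.
5. Output $\widehat\Sigma_{ii'}=n_in_{i'}\langle\widehat x_i,\widehat x_{i'}\rangle$.

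The learner outputs $0$ if it would exceed its budget or if a step is undefined. Finding the probes takes $O(d^kL)$ convex feasibility problems per round, each in $s$ variables. The map (4) is a contraction, as we show in Section 7.1.

## 4 Theoretical results

All probabilities in this section include the draw of the metric, when it is random.

**Theorem 1 (Lower bound).** *Let $V$ come from the Gaussian ensemble, let Assumption 3 hold, and suppose that $d\ge Cr$ and $JN\ge r^2d$. For $2\le k\le r$, every $k$-sparse learner satisfies*
$$\mathrm{err}\ \ge\ \frac c{JN}\max\left\{1,\ (r-k+1)^2\,d\,\binom d{k-1}^{-2/(r-k+1)}\right\}$$
*with probability at least $1/3$. The bound $c/(JN)$ also holds for unrestricted queries.*

**Theorem 2 (Upper bound).** *Let $2\le k\le r$, and let Assumptions 1 and 2 hold with $r,\kappa,\nu$ known. Suppose that $d\ge C$ and $N\ge Cd\log^{10}d$. For a suitable $\varepsilon_\star$, the algorithm of Section 3 is a $k$-sparse learner that, with probability at least $0.9$, satisfies*
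$$\mathrm{err}\le\frac{C\nu^2\,\Phi}N,\qquad\Phi=\begin{cases}d^{\alpha},&k<r/3+1,\\ \log^{r+4}d,&k=r/3+1,\\ 1,&k>r/3+1.\end{cases}$$

For the Gaussian ensemble and the noise (1), let $\mathcal E_k(N)$ be the infimum of all $u$ such that some $k$-sparse learner achieves $\mathrm{err}\le u$ with probability at least $0.9$.

**Corollary 1 (Optimal rate).** *Fix $r\ge2$, and let $d\ge C$ and $N\ge Cd\log^{10}d$. Up to factors depending only on $r$,*
$$\mathcal E_k(N)\asymp\begin{cases}\dfrac{\nu^2}N\,d^{\frac{r-3k+3}{r-k+1}},&2\le k<r/3+1,\\[2mm] \dfrac{\nu^2}N,&k>r/3+1.\end{cases}$$
*At $k=r/3+1$, we have $c\le N\mathcal E_k(N)/\nu^2\le C\log^{r+4}d$.*

*Proof.* Combine the theorems, using $J=14/\nu^2$ and $\binom ds\le d^s$. For $k>r$, use the learner for $k=r$. ∎

The next example shows that Assumption 1 cannot be replaced by incoherence and good conditioning.

**Theorem 3 (Hard metrics).** *Let $r\ge3$, let Assumption 3 hold, and suppose that $d\ge C$ and $JN\ge d^{1+4/(r-2)}$. There is a finite family of factors $V$, each with row norms in $[1,2]$ and $\sigma_r(V)\ge c\sqrt d$, with the following property. For every $2$-sparse learner, some member of the family gives $\mathrm{err}\ge cd/(JN)$ with probability at least $1/3$.*

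**Comparison with the cube-root rate.** On the Gaussian ensemble, at fixed rank and noise level, two-attribute sliders already improve on the guarantee of [1] in both $d$ and $N$. Above the threshold $r/3+1$, even unrestricted sliders can gain only a further constant factor. This happens long before the kernel becomes reachable at $k=r+1$.

**Dependence on rank.** If $(k-1)\log d\le r$, then $p\ge r/2$ and $\binom ds^{2/p}\le e^4$. Theorem 1 then gives $\mathrm{err}\ge cr^2d/(JN)$. At constant noise, such sliders cannot beat the order $r^2d/N$ that [1] obtains at low noise, although the model has only about $rd$ parameters.

## 5 Discussion

The value of a sparse slider is governed by approximate linear dependencies among the attributes. Exploiting them requires long sliders, since a nearly null direction gives a large response. The model of [1] permits this, but an interface may not. Our upper bound is also a fixed-rank statement, and we have not optimized its constants or its initial cost $d\log^{10}d$.

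Two questions remain open. One is the correct logarithmic factor at $k=r/3+1$. The other is the worst-case exponent for $3\le k\le r$. Theorem 1 bounds it from below, and Theorem 3 shows that the worst-case and typical exponents differ at $k=2$.

## 6 Proof of Theorem 1

Let $P_V$ be the law of the transcript under $V$, including the learner's random seed. For factors $V,V'$, define $\psi(a)=\log^2(q_{V'}(a)/q_V(a))$. Set $\psi(a)=0$ if both forms vanish and $\psi(a)=\infty$ if only one does. Let $Z$ be the sum of $\psi$ over the queries made.

**Lemma 1.** *Under Assumption 3, $\mathrm{TV}(P_V,P_{V'})\le3(J\,\mathbb E_VZ)^{1/3}$.*

The proof is in Section 6.1. We also need to pass from matrix error to row error. Let $\check v_i=V_{-i}^\dagger\widehat\Sigma_{-i,i}$, where $\widehat\Sigma_{-i,i}$ is column $i$ without its diagonal entry. This depends only on the transcript and $V_{-i}$. Since $\Sigma_{-i,i}=V_{-i}v_i$,
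$$\|\widehat\Sigma-\Sigma\|_F^2\ge\sum_i\sigma_r(V_{-i})^2\,\|\check v_i-v_i\|^2.\tag{5}$$

**Step 1: most rows belong to no near dependency.** Set
$$\delta=\frac p{100e\sqrt r}\binom ds^{-1/p}.$$
Call row $i$ *good* if every $k\times r$ submatrix containing it has least singular value at least $\delta$. By Fact A in the appendix and a union bound, each row is good with probability at least $0.99$. If the support of a $k$-sparse vector $a$ contains a good row, then $\rho=V^\top a$ satisfies $\|\rho\|\ge\delta\|a\|$.

**Step 2: bound the information in one query.** Let $t^2=c_2\delta^2rd/(JN)$ for a small universal $c_2$. Since $JN\ge r^2d$, we have $t\le\delta/(5\sqrt r)\le0.01$. Put $V^{ij}=V+te_if_j^\top$, and let $\psi_{ij}$ compare $V$ with $V^{ij}$.

If $a_i=0$, then $\psi_{ij}(a)=0$. If $a_i\ne0$ and $i$ is good, then
$$\frac{q_{V^{ij}}(a)}{q_V(a)}-1=\frac{2ta_i\rho_j+t^2a_i^2}{\|\rho\|^2},$$
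which is at most $1/2$ in absolute value. Using $|\log(1+x)|\le2|x|$ on this range, we obtain
$$\sum_{i\text{ good}}\sum_{j\le r}\psi_{ij}(a)\le\frac{32t^2}{\delta^2}+\frac{8rt^4}{\delta^4}\le\frac{33t^2}{\delta^2}.$$
This holds for every $k$-sparse $a$, so it holds along every adaptive transcript. Apply Lemma 1 and Jensen's inequality to the good rows, and bound TV by $1$ for the others:
$$\frac1{rd}\sum_{i,j}\mathbb E\,\mathrm{TV}(P_V,P_{V^{ij}})\le0.01+3\Big(\frac{33JNt^2}{rd\,\delta^2}\Big)^{1/3}\le0.02.\tag{6}$$

**Step 3: count the errors.** Let $F_{ij}(V)=P_V(|\check v_{ij}-v_{ij}|<t/2)$. The statistic $\check v_i$ is the same function of the transcript under $V$ and $V^{ij}$, and the two success events are disjoint. Hence
$$F_{ij}(V)+F_{ij}(V^{ij})\le1+\mathrm{TV}(P_V,P_{V^{ij}}).\tag{7}$$
The laws of the random matrices $V$ and $V^{ij}$ are within $t$ in total variation, so $\mathbb EF_{ij}(V^{ij})\ge\mathbb EF_{ij}(V)-0.01$. By (6) and (7), the expected fraction of pairs with $|\check v_{ij}-v_{ij}|\ge t/2$ is at least $0.48$. This fraction is therefore at least $0.1$ with probability at least $0.38/0.9>0.42$.

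By Fact B and $d\ge Cr$, with probability at least $0.99$ we have $\sigma_1(V)\le2\sqrt d$ and $\sigma_r(V_{-i})\ge\sqrt d/2$ for all $i$. On both events, (5) gives
$$\mathrm{err}\ge\frac{(d/4)(rd/10)(t^2/4)}{16rd^2}\ge\frac{c\,p^2d}{JN}\binom ds^{-2/p}.$$

**Step 4: the dimension-free term.** Now take $V'=e^tV$ with $t^2=c_2/(JN)$. Every query, sparse or not, has $\psi\le4t^2$. Lemma 1 gives $\mathrm{TV}(P_V,P_{V'})\le0.01$. By Pinsker's inequality, the laws of $V$ and $V'$ are within $t\sqrt{rd}\le0.01$ in total variation.

No matrix is within relative Frobenius distance $t/2$ of both $\Sigma$ and $e^{2t}\Sigma$. Arguing as in (7), we get $\mathrm{err}\ge t^2/4$ with probability at least $0.49$. The theorem follows by using whichever of Steps 3 and 4 gives the larger bound. ∎

### 6.1 Proof of Lemma 1

Assume $\mathbb E_VZ<\infty$ and fix $z>0$. Define a hybrid law $Q$. A query is answered using $V'$ if the running sum of $\psi$, including that query, is at most $z$. Otherwise it is answered using $V$. Then $Q$ and $P_{V'}$ agree on subsets of $\{Z\le z\}$.

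Consider a history with unused allowance $z'$. We claim that its continuations under $P_V$ and $Q$ have affinity at least $1-Jz'$. If the next query exceeds the allowance, the continuations have the same law. Otherwise the claim follows by backward induction, because
$$(1-J\psi)_+\,\big(1-J(z'-\psi)\big)_+\ge1-Jz'.$$
Since $\mathrm{TV}\le\sqrt{2(1-\mathrm{aff})}$, we have $\mathrm{TV}(P_V,Q)\le\sqrt{2Jz}$. Thus, for every event $A$,
$$P_V(A)-P_{V'}(A)\le P_V(Z>z)+\sqrt{2Jz}\le\mathbb E_VZ/z+\sqrt{2Jz}.$$
Take $z=(\mathbb E_VZ)^{2/3}J^{-1/3}$, or let $z\to0$ if $\mathbb E_VZ=0$. ∎

## 7 Proof of Theorem 2

The algorithm makes at most $CdL$ measurements in median mode, so all succeed with probability at least $0.99$. By Assumption 1, each candidate block of directions independently has least singular value at least $0.9$ with probability at least $c$. For large $i_0$, some block has this property with probability at least $0.99$. On these two events,
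$$\lambda_{\min}(G)\ge0.81(1-\theta_*)^2-0.1\ge1/2 .$$
We analyze the rounds on these events.

For a scalar $Y$, let $|Y|_*$ mean $|Y|$ in median mode. In mean mode, let it mean the $L^2$ norm conditional on $V$ and the history before the round. In both cases $|\cdot|_*$ obeys the triangle inequality and $|\chi|_*\le\zeta$. The map $G\mapsto G^{-1/2}$ is Lipschitz on $\{G\succeq I/2\}$. By (2), a direct estimate with precision $\zeta$ therefore satisfies
$$|\widehat x_{ij}-x_{ij}|_*\le C\zeta.\tag{8}$$

Let $U$ have rows $u_i$, in the coordinates fixed by the base. Call row $i$ *reachable at scale $h$* if, for each $j$, some vector $b$ supported on at most $s$ rows of lower levels satisfies
$$\|b\|_1\le1+3\theta,\qquad\|u_i-U^\top b-hf_j\|\le\theta h.$$
Let $\delta_i$ be the largest scale at which row $i$ is not reachable, or $0$ if there is none. With $\ell(i)$ the level of row $i$, put
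$$D=\sum_i\delta_i^2\,\theta_{\ell(i)}^{-4}.$$
The first proposition controls a round in terms of $D$, and the second bounds $D$.

**Proposition 1.** *For small enough $c_1$, a round returns $\widehat X$ with $\max_{i,j}|\widehat x_{ij}-x_{ij}|_*\le\varepsilon'$. In mean mode it uses at most*
$$C\Big(d+\nu^2\,\frac{D+dL^8\varepsilon^2}{\varepsilon'^2}\Big)$$
*queries. In median mode the bound is multiplied by $CL$.*

**Proposition 2.** *Under Assumption 1, $\mathbb ED\le C\Phi$.*

By Markov's inequality, $D\le C\Phi$ with probability at least $0.99$. We now count queries on this event. Initialization costs $CdL^9$, by (8). There are at most $L$ halving rounds, and each has $\varepsilon>\sqrt L\,\varepsilon_\star$. Summing a geometric series, they cost at most $C(dL^{10}+\nu^2D/\varepsilon_\star^2)$. The last round has $\varepsilon^2\le L\varepsilon_\star^2+d^{-2}$, and so costs at most $C(dL^9+\nu^2(D+1)/\varepsilon_\star^2)$.

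The total is at most $C(dL^{10}+\nu^2\Phi/\varepsilon_\star^2)$. This is at most $N$ if $\varepsilon_\star^2=K\nu^2\Phi/N$ for a large constant $K$.

Clipping ensures $\|\widehat x_i\|\le2$, and $n_i\le2\|v_i\|$. Proposition 1 for the last round gives
$$|\widehat\Sigma_{ii'}-\Sigma_{ii'}|_*^2\le C\varepsilon_\star^2\,\Sigma_{ii}\Sigma_{i'i'}.$$
Sum over $i,i'$ and use $(\operatorname{tr}\Sigma)^2\le r\|\Sigma\|_F^2$. The conditional expectation of $\mathrm{err}$ is at most $C\varepsilon_\star^2$. A final use of Markov's inequality, with failure probability $0.01$, proves the theorem. ∎

### 7.1 Proof of Proposition 1

**Step 1: each probe measures one coordinate.** Fix a row $i$ and a permitted scale $h$, and let $\|a\|_1\le1+6\theta$. Replacing the rows of $\widetilde X$ by arbitrary points of their cubes changes $\widetilde x_i-\widetilde X^\top a$ by at most
$$\sqrt r\,\varepsilon(2+6\theta)\le3\sqrt r\,\varepsilon\le\theta h.\tag{9}$$
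For a probe along axis $j$, every such residual thus lies in the ball of radius $5\theta h$ about $hf_j$. In particular $R_j\in[h/2,4h]$, so (2) applies.

On this ball, the gradient of the Euclidean norm is within $10\theta$ of $f_j$. Any two points $\rho,\rho'$ of the ball therefore satisfy
$$\Big|\|\rho'\|-\|\rho\|-(\rho'-\rho)_j\Big|\le10\theta\,\|\rho'-\rho\|_1.\tag{10}$$
It follows that (4) is Lipschitz in $\ell_\infty$ with constant $10r\theta\le1/2$. Its fixed point exists and is unique.

**Step 2: errors are barely amplified.** Let $\Delta=\widehat X-X$, and consider a row located by probes. Apply (10) to $\rho=x_i-X^\top a^j$ and $\rho'=\widehat x_i-\widehat X^\top a^j$, whose difference is $\Delta_i-\Delta^\top a^j$. Since $x_i\in\mathcal C_i$, clipping cannot increase a coordinate error. The fixed-point equation gives
$$\begin{aligned}|\Delta_{ij}|&\le\big|\Delta_{ij}-(\|\rho'\|-\|\rho\|)+\widehat R_j-R_j\big|\\&\le|(\Delta^\top a^j)_j|+|\widehat R_j-R_j|+10\theta\,\|\Delta_i-\Delta^\top a^j\|_1.\end{aligned}$$
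Let $E_i=\max_j|\Delta_{ij}|_*$, which is finite by clipping. Let $M_\ell$ be the maximum of $E_i$ over levels at most $\ell$, with $M_0=0$. The probes depend only on $\widetilde X$, so they are fixed before the round. For a row of level $\ell$, (2) and (3) yield
$$E_i\le(1+6\theta)M_{\ell-1}+7c_1\theta\varepsilon'+10r\theta\,(E_i+2M_{\ell-1}).$$
Directly estimated rows satisfy $E_i\le Cc_1\theta\varepsilon'$ by (8). Rearranging, we obtain
$$M_\ell\le(1+C\theta_\ell)M_{\ell-1}+Cc_1\theta_\ell\,\varepsilon'.$$
Because $\sum_\ell\theta_\ell\le1$, this gives $M_L\le Ce^Cc_1\varepsilon'\le\varepsilon'$ for small $c_1$.

**Step 3: count the queries.** Suppose row $i$ is reachable at a permitted scale $h$, with witness $b$ for axis $j$. Put $a_{i'}=b_{i'}\|x_i\|/\|x_{i'}\|$. Then
$$\|a\|_1\le(1+3\theta)\frac{1+\theta}{1-\theta}\le1+6\theta,$$
and $x_i-X^\top a=\|x_i\|(u_i-U^\top b)$ is within $3\theta h$ of $hf_j$. By (9), $a$ is a probe.

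We deduce that
$$h_i\le(\delta_i+6\sqrt r\,\varepsilon)/\theta.$$
If $\delta_i=\theta$, this holds because $h_i\le1$. Otherwise, take the larger of $2\delta_i$ and the smallest permitted scale, which is below $6\sqrt r\,\varepsilon/\theta$. This is a permitted scale at which the row is reachable.

In mean mode, row $i$ uses at most $C(1+\nu^2h_i^2/(\theta\varepsilon')^2)$ queries. Summing and using $\theta^{-4}\le CL^8$ gives the stated bound. Median mode multiplies each cost by at most $CL$. ∎

### 7.2 Proof of Proposition 2

We need sparse approximations whose coefficients have $\ell_1$ norm close to one.

**Lemma 2.** *Let $1\le s\le r-1$, $z\in S^{r-1}$ and $\theta,h\in(0,1]$. Let $u_1,\dots,u_m$ be independent, each with law at least $\kappa$ times the uniform law. With probability at least $1-C\exp(-cm\theta^{r-1}h^{p/s})$, some $s$-sparse $b$ satisfies*
$$\|b\|_1\le1+\theta,\qquad\Big\|z-\sum_ib_iu_i\Big\|\le\theta h.$$

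The rotation that fixes the base depends only on the first $i_0$ rows and on responses to queries supported there. Take it to be the identity if those data leave it undefined. Conditional on those data, the remaining rotated directions still satisfy Assumption 1.

Fix a row $i$ of level $\ell$ with $2^{\ell-2}>i_0$, and condition also on $u_i$. For a scale $h$, the vector $u_i-hf_j$ has length in $[1/2,1+\theta]$. Apply Lemma 2 to its direction, using the $2^{\ell-2}$ rows of level $\ell-1$ and $h/2$ in place of $h$. Rescale the coefficients and take a union bound over $j$. This gives
$$\mathbb P(i\text{ is not reachable at scale }h)\le C\exp(-c\,2^\ell\theta^{r-1}h^{p/s}).$$
Summing over the dyadic scales,
$$\mathbb E\delta_i^2\le C\sum_hh^2\exp(-c\,2^\ell\theta^{r-1}h^{p/s})\le C(2^\ell\theta^{r-1})^{-2s/p}.$$
The final bound also holds when $2^{\ell-2}\le i_0$, after increasing $C$, because $\delta_i\le1$. Hence
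$$\mathbb ED\le C\sum_{\ell=1}^L2^{\alpha\ell}\,\theta_\ell^{-4-2(r-1)s/p}.$$
If $\alpha>0$, the sum is at most $C2^{\alpha L}\sum_{m\ge0}2^{-\alpha m}(m+1)^C\le Cd^\alpha$. If $\alpha<0$, it is at most $C\sum_\ell2^{\alpha\ell}\ell^C\le C$. If $\alpha=0$, then $2s/p=1$ and the sum is at most $CL^{r+4}$. ∎

#### 7.2.1 Proof of Lemma 2

**Step 1: a convex hull near the origin.** Let $w_1,\dots,w_s$ be independent and uniform in the unit ball of $\mathbb R^{r-1}$. Call the tuple *balanced* if $\|\sum\lambda_iw_i\|\le h$ for some probability vector $\lambda$ whose entries are all at least $1/(2s)$.

Given any $s-1$ of the points, balance forces the last to lie within $2sh$ of their span. That span has codimension at least $p$. The conditional probability of balance is therefore at most $Ch^p$.

Conversely, with probability at least $c$, the points $w_1,\dots,w_{s-1}$ have norms at most $1/(2s)$ and span a parallelepiped of $(s-1)$-volume at least $c$. This condition is empty when $s=1$. The tuple is then balanced whenever
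$$w_s=-\sum_{i<s}\beta_iw_i+w',\qquad\beta_i\in[1/2,1],\quad w'\perp w_1,\dots,w_{s-1},\quad\|w'\|\le h/2,$$
as one sees by taking $\lambda$ proportional to $(\beta_1,\dots,\beta_{s-1},1)$. These points $w_s$ lie in the unit ball and fill volume at least $ch^p$. So the probability of balance is at least $ch^p$.

Now take $s$ groups of $m_0=\lceil h^{-p/s}\rceil$ independent points. Let $Y$ count the balanced tuples with one point from each group. Then $\mathbb EY\ge c$. Of two distinct tuples, the second contains a point outside the first. Conditioning on all other points gives
$$\mathbb EY^2\le\mathbb EY\,(1+Cm_0^sh^p)\le C\,\mathbb EY.$$
Thus $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c$. By splitting into disjoint batches of size $sm_0$, we see that $m'$ independent points contain no balanced tuple with probability at most $C\exp(-cm'h^{p/s})$.

**Step 2: transfer to the sphere.** Let $\mu$ be the law of $(z+\theta w)/\|z+\theta w\|$, where $w$ is uniform in the unit ball of $z^\perp$. Its density with respect to the uniform law is at most $C\theta^{-(r-1)}$. The law of each $u_i$ therefore dominates $\pi_0\mu$, with $\pi_0=c\theta^{r-1}$.

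We may generate the $u_i$ by marking each index independently with probability $\pi_0$, drawing marked points from $\mu$, and drawing the rest from their residual laws. The number $m'$ of marks is binomial, so $\mathbb Ee^{-xm'}\le e^{-m\pi_0x/2}$ for $0\le x\le1$. By Step 1, the marked points contain a balanced tuple with the claimed probability.

For this tuple, set $b_i=\lambda_i\|z+\theta w_i\|$. Then $\|b\|_1\le1+\theta$ and $\sum b_iu_i=z+\theta\sum\lambda_iw_i$, as required. ∎

## 8 Proof of Theorem 3

We place the rows on a cone and perturb them in the normal direction. A short chord is almost tangent to the cone, so it barely detects the perturbation.

**Step 1: construction.** By a volume argument, there are $z_1,\dots,z_d\in S^{r-2}$ with pairwise distances at least $h=cd^{-1/(r-2)}\le1$. For $\omega\in\{0,1\}^d$, let $V^\omega$ have rows
$$v_i^\omega=(z_i,1)+t\,\omega_i\,(z_i,-1),\qquad t^2=c_3d/(JN).$$
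For small $c_3$, the hypothesis on $N$ gives $t\le h^2/8$. All row norms lie in $[1,2]$.

To check conditioning, consider the slab $\{z\in S^{r-2}:|\langle(z,1),w\rangle|\le\tau\}$ for a unit vector $w$. Its uniform measure tends to zero as $\tau\to0$. By compactness, this is uniform in $w$. The caps of radius $h/2$ about the $z_i$ have disjoint interiors, and each has measure at least $c/d$.

Fix a sufficiently small constant $\tau$, and take $d$ large enough that $h\le\tau$. If $|\langle(z_i,1),w\rangle|\le\tau/2$, the cap about $z_i$ lies in the slab. This can happen for at most $d/2$ indices. Hence $\sigma_r(V^0_{-i})\ge(\tau/2)\sqrt{d/2-1}$. Since $\|V^\omega-V^0\|_F\le t\sqrt{2d}$, for $d\ge C$ we have
$$\sigma_r(V^\omega_{-i})\ge c\sqrt d\qquad\text{for all }i,\omega.\tag{11}$$

**Step 2: no pair is sensitive.** Let $a$ be supported on $\{i,i'\}$, and put $g=1-\langle z_i,z_{i'}\rangle\in[h^2/2,2]$. Write $q_\omega=q_{V^\omega}$. Then
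$$q_0(a)=2a_i^2+2a_{i'}^2+2(2-g)a_ia_{i'}\ge g\|a\|^2.$$
Also $\langle(z_i,1),(z_i,-1)\rangle=0$ and $\langle(z_i,1),(z_{i'},-1)\rangle=-g$. Expanding the square and using $4t\le g$, we get
$$|q_\omega(a)-q_0(a)|\le(2tg+4t^2)\|a\|^2\le3t\,q_0(a).$$
Flipping one bit of $\omega$ therefore gives $\psi(a)\le144t^2$. It gives $\psi(a)=0$ unless that bit is in the support of $a$.

**Step 3: count the errors.** Let $\omega^i$ be $\omega$ with bit $i$ flipped. For every $\omega$ and small $c_3$, Lemma 1 and Jensen's inequality give
$$\frac1d\sum_i\mathrm{TV}\big(P_{V^\omega},P_{V^{\omega^i}}\big)\le3\big(288JNt^2/d\big)^{1/3}\le0.02.$$
Draw $\omega$ uniformly. A flip moves $v_i$ by more than $t$, leaves $V_{-i}$ unchanged, and preserves the law of $\omega$. The argument of (7) shows that, with probability at least $0.42$, at least $d/10$ rows satisfy $\|\check v_i-v_i\|\ge t/2$.

By (5), (11) and $\|\Sigma\|_F\le4d$, this event implies $\mathrm{err}\ge ct^2$. Some fixed $\omega$ attains at least the average probability. ∎

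## Appendix: Background results

**Fact A** ([13, proof of Lemma 4.1]). Let $A$ be a $k\times r$ standard Gaussian matrix with $2\le k\le r$, and let $p=r-k+1$. For every $\delta>0$,
$$\mathbb P(\sigma_k(A)\le\delta)\le(\sqrt r\,\delta)^p/p!\le(e\sqrt r\,\delta/p)^p .$$

**Fact B** ([14, Corollary 5.35]). Let $A$ be an $m\times r$ standard Gaussian matrix with $m\ge r$. For every $x\ge0$, with probability at least $1-2e^{-x^2/2}$, all singular values of $A$ lie within $\sqrt r+x$ of $\sqrt m$.
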